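\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\widehat{\Sigma}}
\newcommand{\head}[1]{\par\vspace{0.5em}\noindent\textbf{#1}}

\begin{document}
\begin{center}
{\bf\LARGE A Short Convergence Proof for the Exponential Location Update on Over-specified Gaussian Mixtures}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a symmetric two-component location-scale Gaussian mixture is fitted to a single Gaussian, the EM algorithm needs polynomially many iterations. Ren, Cui, Sanghavi and Ho showed that their Exponential Location Update (ELU) algorithm needs only logarithmically many to reach the radius $n^{-1/8}$ in dimension one and $(d/n)^{1/4}$ in dimension $d\geq2$. We give a short, self-contained proof of their theorem. After the linear part of the hyperbolic tangent is separated from the gradient, one concentration bound covers all dimensions and all scales. A one-step induction on the effective step size then gives convergence. The proof uses no convexity, Hessian estimate, {\L}ojasiewicz inequality or two-phase analysis, and it imports no theorem on EM or on exponential step sizes. It also removes the $\log n$ factors from the univariate rates and allows faster growth of the step size.
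\end{abstract}

\section{Introduction}
A mixture model is over-specified when it has more components than the distribution of the data. Its Fisher information is then singular and its parameters can only be estimated slowly~\cite{Chen}, especially when the scales are unknown as well~\cite{HoNguyen}. The singularity also affects computation. The EM algorithm converges geometrically for well-separated components~\cite{BWY}, but not for over-specified ones~\cite{DwivediA}. For the symmetric two-component location-scale model, Dwivedi et al.~\cite{DwivediB} showed that EM reaches location error about $n^{-1/8}$ after about $n^{3/4}$ iterations when $d=1$. When $d\geq2$, it reaches error about $(d/n)^{1/4}$ after about $(n/d)^{1/2}$ iterations.

Ren et al.~\cite{Ren} obtained the same radii in logarithmically many iterations. Their ELU algorithm eliminates the scale parameter and runs gradient descent on the location with geometrically growing steps. Their proof, the only one we know, rests on a general theorem of Ho et al.~\cite{HoEGD}. To apply it, they verify convexity, a Hessian bound and a generalized {\L}ojasiewicz inequality for the population loss. They also prove two uniform bounds on the sample gradient. The sharper one relies on Lemma~1 of~\cite{DwivediB} and holds only at radii $\mathcal{O}(n^{-1/16})$, so the univariate trajectory has to be analyzed in two phases.

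\head{Contribution.} We prove the theorem of~\cite{Ren} from textbook facts alone. Two observations shorten the argument.

First, we write $\tanh x=x-\psi(x)$ in the sample gradient. The linear term contributes the traceless part of the sample covariance, which is exactly zero when $d=1$. The remainder has derivative $\psi'=\tanh^2$, which is both bounded and quadratically small at the origin. One application of the contraction inequality therefore gives the right noise level at every radius.

Second, we follow a single number along the sample trajectory: the current step size times a power of the current error. It satisfies a logistic-type inequality that keeps it bounded. Since the step size grows geometrically, the error must decay geometrically.

Several ingredients have predecessors. The orders of the population gradient, and the cubic order of the univariate noise, were identified in~\cite{DwivediB}. Symmetrization, contraction and nets were applied to $\tanh$ itself in~\cite{DwivediA,Ren}. Arguing only while the population gradient dominates the noise is the approach of~\cite{RenPolyak,HoEGD}. The number we follow is the \emph{effective sharpness} of Bai et al.~\cite{Bai}, who derive its exact recursion for a noiseless univariate monomial and study the fixed point. We use an inequality version, which tolerates sampling error in any dimension.

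\head{Organization.} Section~\ref{sec:main} states the theorem and reduces it to a proposition and two lemmas, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the whole proof. Appendix~\ref{app:radius}, which that proof does not use, gives explicit initialization radii.

\head{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $Z$ for a standard normal variable. The letter $C$ denotes a universal constant whose value may change between occurrences. In the proofs, $\mathcal{O}(x)$ is a quantity of absolute value at most $Cx$.

\section{Symmetric Two-Component Location-Scale Gaussian Mixtures}
\label{sec:main}
\subsection{Problem Settings}
As in~\cite{Ren}, the data $X_1,\ldots,X_n$ are i.i.d.\ copies of $X\sim\mathcal{N}(0,I_d)$, and the fitted model is $\frac12\mathcal{N}(-\theta,\sigma^2I_d)+\frac12\mathcal{N}(\theta,\sigma^2I_d)$. The true parameters are thus $\theta^*=0$ and $\sigma^*=1$. Put
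\[
\Sig=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad a=\frac{\operatorname{tr}\Sig}{d},\qquad s=s(\theta)=a-\frac{\|\theta\|^2}{d}.
\]
For $s>0$, the negative sample log-likelihood at location $\theta$ and variance $s$ is
\begin{equation}\label{eq:loss}
f_n(\theta)=\frac d2\log(2\pi s)+\frac{da+\|\theta\|^2}{2s}-\frac1n\sum_{i=1}^n\log\cosh\Big(\frac{X_i^\top\theta}{s}\Big).
\end{equation}

\subsection{Convergence of the ELU Algorithm}
Given $\eta>0$, $\beta\in(0,1)$ and a starting point $\theta_n^0$, the ELU iterates are
\[
\theta_n^{t+1}=\theta_n^t-\frac{\eta}{\beta^t}\nabla f_n(\theta_n^t),\qquad(\sigma_n^{t})^2=a-\frac{\|\theta_n^{t}\|^2}{d}.
\]
The iteration stops if it leaves the domain of $f_n$, and minima over $k$ refer to the iterates produced. Throughout,
\[
\alpha=6\ \text{ if }d=1,\qquad\alpha=2\ \text{ if }d\geq2.
\]

\begin{theorem}[Theorem 1 of~\cite{Ren}]\label{thm:main}
There is a universal constant $\rho>0$ with the following property. Fix $C_1\geq1$, $\eta>0$ and $\beta,\delta\in(0,1)$. Assume that $\|\theta_n^0\|\leq\rho$ and
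\begin{equation}\label{eq:tuning}
\frac{\eta C_1\|\theta_n^0\|^\alpha\beta}{(\alpha+1)(\alpha+2)}+\beta^{2/\alpha}\geq1,\qquad\eta C_1(\alpha+2)3^\alpha\|\theta_n^0\|^\alpha\leq\alpha+1.
\end{equation}
There are constants $c,c',c_1,\ldots,c_4$, independent of $n$, $d$ and $\theta_n^0$, such that for $n\geq cd\log(d/\delta)$ and $t\geq c'\log\big(\frac{n}{d\log(1/\delta)}\big)$ the following bounds hold with probability at least $1-\delta$.

(a) (Univariate setting) If $d=1$, then
\[
\min_{1\leq k\leq t}|\theta_n^k|\leq\frac{c_1\log^{10}(5n/\delta)}{n^{1/8}},\qquad\min_{1\leq k\leq t}|(\sigma_n^k)^2-1|\leq\frac{c_2\log^{10}(5n/\delta)}{n^{1/4}}.
\]

(b) (Multivariate setting) If $d\geq2$, then
\[
\min_{1\leq k\leq t}\|\theta_n^k\|\leq c_3\Big(\frac{d+\log(1/\delta)}{n}\Big)^{1/4},\qquad\min_{1\leq k\leq t}|(\sigma_n^k)^2-1|\leq\frac{c_4\log(1/\delta)}{\sqrt{n(d+\log(1/\delta))}}.
\]
\end{theorem}

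Our proof gives the following sharper statement, in which every dependence is displayed.

\begin{theorem}\label{thm:sharp}
There are universal constants $\rho\in(0,1/2]$, $A\geq2$ and $C$ with the following property. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:radius}
L=\log(1/\delta),\qquad\varepsilon=\sqrt{\frac{d+L}{n}},\qquad r_n=A\varepsilon^{2/(\alpha+2)}.
\end{equation}
Assume that $n\geq A^8(d+L)$, $\|\theta_n^0\|\leq\rho$, $\eta\|\theta_n^0\|^\alpha\leq3/4$ and $3/4\leq\beta<1$. Let $t\geq1$ be an integer with $\beta^t\leq\eta\varepsilon^2$. Then, with probability at least $1-\delta$, some $k\in\{1,\ldots,t\}$ satisfies
\begin{equation}\label{eq:sharp}
\|\theta_n^k\|\leq Br_n,\qquad|(\sigma_n^k)^2-1|\leq\frac{B^2r_n^2}{d}+C\sqrt{\frac{1+L}{nd}}.
\end{equation}
Here $B=1$ if $\|\theta_n^0\|>r_n$, and $B=1+\eta$ otherwise.
\end{theorem}

\head{Comparing the two statements:} When $d=1$, Theorem~\ref{thm:sharp} gives the rates $((1+L)/n)^{1/8}$ and $((1+L)/n)^{1/4}$, with no factor of $\log n$. It also allows $\beta\geq3/4$, whereas~\eqref{eq:tuning} forces $\beta\geq143/144$.

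\head{On the initialization and $C_1$:} The condition $\|\theta_n^0\|\leq\rho$ is implicit in~\cite{Ren}, whose Lemmas~1 and~2 are stated on balls of unspecified universal radius. Some restriction is needed, since $f_n$ is defined only for $\|\theta\|^2<da$. Appendix~\ref{app:radius} shows that Theorem~\ref{thm:main} holds with $\rho=1/2$ for $d=1$ and $\rho=1$ for $d\geq2$. In~\cite{Ren}, $C_1$ is a constant for which the population Hessian is at most $C_1\|\theta\|^\alpha$. Lemma~\ref{lem:homogeneous} below shows that any such constant is at least $(\alpha+1)\kappa>1$, so every admissible value is covered.

\head{On the constants:} In~\cite{Ren}, $\delta$ is fixed and the constants are called universal. Our $c,c_1,\ldots,c_4$ are absolute when $\delta\leq1/2$ and $\|\theta_n^0\|>r_n$, and $c'$ is given in~\eqref{eq:cprime}. Two dependences on the tuning cannot be removed. The constant $c'$ must depend on $\beta$, because~\eqref{eq:tuning} allows $\beta\to1$ and $\eta\to0$ together, and in this limit the iterates do not move. The factor $B$ is needed when the algorithm starts inside the statistical radius, because the minima exclude $k=0$. Indeed, for $d\geq2$, let $\theta_n^0\to0$ along a fixed direction with $\eta\|\theta_n^0\|^2$ fixed. Then~\eqref{eq:gradient} below gives $\|\theta_n^1\|\to\infty$ almost surely.

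\subsection{Outline of the Proof}
The starting point is an exact formula for the gradient. Write $r=\|\theta\|$ and $u=\theta/s$, and let $J=I_d/s+2\theta\theta^\top/(ds^2)$ be the Jacobian of $\theta\mapsto u$. Define
\begin{gather*}
\psi(x)=x-\tanh x,\qquad\Delta(u)=\frac1n\sum_{i=1}^nX_i\psi(X_i^\top u)-\E[X\psi(X^\top u)],\\
q(b)=\E\tanh^2(bZ),\qquad H(a,r)=\frac{a+r^2/d}{(a-r^2/d)^3}\Big[q\Big(\frac{r}{a-r^2/d}\Big)-\frac{r^2}{d}\Big].
\end{gather*}
We show in Appendix~\ref{app:gradient} that
\begin{equation}\label{eq:gradient}
\nabla f_n(\theta)=H(a,r)\,\theta+J\big[(aI_d-\Sig)u+\Delta(u)\big].
\end{equation}
We compare this gradient with the radial field $h(\|\theta\|)\theta$, where $h(r):=H(1,r)$.

\head{Convergence from a relative gradient bound:} The optimization argument is deterministic.

\begin{proposition}\label{prop:descent}
Let $0<m\leq M$ and $\rho,r_n>0$. Assume that, for all $\|\theta\|\leq\rho$,
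\begin{gather}
m\|\theta\|^\alpha\leq h(\|\theta\|)\leq M\|\theta\|^\alpha,\label{eq:hom}\\
\|\nabla f_n(\theta)-h(\|\theta\|)\theta\|\leq\frac m2\max\{\|\theta\|,r_n\}^{\alpha+1}.\label{eq:stab}
\end{gather}
Let $\|\theta_n^0\|\leq\rho$, $M\eta\|\theta_n^0\|^\alpha\leq1$ and $1-\frac{m}{2M}\leq\beta<1$. Then $\min_{0\leq k\leq t}\|\theta_n^k\|\leq r_n$ for every integer $t\geq0$ with $\beta^t\leq M\eta r_n^\alpha$.
\end{proposition}

\head{Verifying homogeneity:} Condition~\eqref{eq:hom} follows from a Taylor expansion in one variable.

\begin{lemma}\label{lem:homogeneous}
Let $\kappa=2/3$ if $d=1$ and $\kappa=1-1/d$ if $d\geq2$. Then $h(r)=\kappa r^\alpha+\mathcal{O}(r^{\alpha+2})$ for $0\leq r\leq1/2$.
\end{lemma}

\head{Verifying stability:} Condition~\eqref{eq:stab} holds on a ball of constant radius in every dimension. Put $\bar\rho=1/2$ if $d=1$ and $\bar\rho=1$ if $d\geq2$.

\begin{lemma}\label{lem:stability}
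There is a universal choice of $A\geq2$ in~\eqref{eq:radius} such that, if $r_n\leq1$, then with probability at least $1-\delta$ we have $|a-1|\leq C\sqrt{(1+L)/(nd)}$ and
\[
\|\nabla f_n(\theta)-h(\|\theta\|)\theta\|\leq\frac1{12}\max\{\|\theta\|,r_n\}^{\alpha+1}\qquad\text{for all }\|\theta\|\leq\bar\rho.
\]
\end{lemma}

These three statements are proved in Appendices~\ref{app:descent}--\ref{app:stability} and combined in Appendix~\ref{app:finish}.

\section{Conclusion}
\label{sec:conclusion}
Outside the statistical radius and near the origin, the sample gradient equals $\kappa\|\theta\|^\alpha\theta$ up to a small relative error. This alone keeps the effective step size of ELU bounded, which gives the logarithmic iteration count of~\cite{Ren} and univariate rates without $\log n$ factors. Like the original theorem, our result is local and concerns the isotropic symmetric model. The diagonal model discussed in~\cite{Ren} has a population gradient that is not radial, and it would need a further argument.

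\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}
\label{app:proof}
\subsection{Proof of Equation~\eqref{eq:gradient}}
\label{app:gradient}
Since $\nabla s=-2\theta/d$, the first two terms of~\eqref{eq:loss} together have gradient $(a+r^2/d)s^{-2}\theta=J\theta$. Hence
\[
\nabla f_n(\theta)=J\Big[\theta-\frac1n\sum_{i=1}^nX_i\tanh(X_i^\top u)\Big]=J\Big[\Big(a-\frac{r^2}{d}\Big)u-\Sig u+\frac1n\sum_{i=1}^nX_i\psi(X_i^\top u)\Big].
\]
Gaussian integration by parts and $\psi'=\tanh^2$ give $\E[X\psi(X^\top u)]=q(\|u\|)u$, so the last average equals $q(\|u\|)u+\Delta(u)$. As $Ju=(a+r^2/d)s^{-3}\theta$, this is~\eqref{eq:gradient}.\qed

\subsection{Proof of Proposition~\ref{prop:descent}}
\label{app:descent}
Put $x_k=\|\theta_n^k\|$, $\eta_k=\eta\beta^{-k}$, $z_k=M\eta_kx_k^\alpha$ and $\mu=m/(2M)\leq1/2$. Suppose that $r_n<x_k\leq\rho$ and $z_k\leq1$. Then $\eta_kh(x_k)\leq1$, so~\eqref{eq:hom} and~\eqref{eq:stab} give
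\[
x_{k+1}\leq\big(1-\eta_kh(x_k)\big)x_k+\frac m2\eta_kx_k^{\alpha+1}\leq(1-\mu z_k)x_k\leq\rho.
\]
Since $\alpha\geq1$ and $z(1-\mu z)$ is increasing on $[0,1]$,
\[
z_{k+1}\leq\frac{z_k(1-\mu z_k)}{\beta}\leq\frac{1-\mu}{\beta}\leq1.
\]
If $x_0,\ldots,x_t$ all exceeded $r_n$, induction would give $z_t\leq1$. This means $x_t^\alpha\leq\beta^t/(M\eta)\leq r_n^\alpha$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:homogeneous}}
On the whole real line, $\tanh^2x=x^2-\frac23x^4+\frac{17}{45}x^6+\mathcal{O}(x^8)$. Therefore
\[
q(b)=b^2-2b^4+\tfrac{17}{3}b^6+\mathcal{O}(b^8).
\]
With $b=r/(1-r^2/d)$ we have $h(r)=(1+\mathcal{O}(r^2))(q(b)-r^2/d)$. For $d\geq2$, the claim follows from $q(b)=r^2+\mathcal{O}(r^4)$. For $d=1$, it follows from
\[
q(b)=(r^2+2r^4+3r^6)-2(r^4+4r^6)+\tfrac{17}{3}r^6+\mathcal{O}(r^8)=r^2+\tfrac23r^6+\mathcal{O}(r^8).\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:stability}}
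\label{app:stability}
We use four standard facts. Below, $\xi_1,\ldots,\xi_n$ are independent uniform signs, independent of the data.
\begin{itemize}
\item[(F1)] \emph{Nets}~\cite[Chapter~5]{Wainwright}. There is a set $U$ of at most $5^d$ unit vectors such that $\|x\|\leq2\max_{v\in U}v^\top x$ for all $x\in\R^d$.
\item[(F2)] \emph{Gaussian covariance}~\cite[Theorem~6.1]{Wainwright}. For $x>0$ and $y=\sqrt{d/n}+\sqrt{2x/n}$, we have $\|\Sig-I_d\|\leq2y+y^2$ with probability at least $1-2e^{-x}$.
\item[(F3)] \emph{Symmetrization}~\cite[Proposition~4.11]{Wainwright}. For a class of integrable functions $g$,
\[
\E\exp\Big(\sup_g\Big|\sum_i\big(g(X_i)-\E g(X)\big)\Big|\Big)\leq\E\exp\Big(2\sup_g\Big|\sum_i\xi_ig(X_i)\Big|\Big).
\]
\item[(F4)] \emph{Contraction} (\cite[Theorem~4.12]{LT}, after rescaling coordinates). Let $T\subset\R^n$ be bounded. Suppose that $\varphi_i(0)=0$ and that $\varphi_i$ is $|\ell_i|$-Lipschitz on an interval containing $0$ and $\{y_i:y\in T\}$. Then
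\[
\E\exp\Big(\sup_{y\in T}\Big|\sum_i\xi_i\varphi_i(y_i)\Big|\Big)\leq\E\exp\Big(2\sup_{y\in T}\Big|\sum_i\xi_i\ell_iy_i\Big|\Big).
\]
\end{itemize}

\head{Bound for $\Delta$ on one ball:} Let $0<r\leq8$ and $D_r=\sup_{\|u\|\leq r}\|\Delta(u)\|$. We claim that, for a universal constant $K$ and all $\tau\in(0,1]$,
\begin{equation}\label{eq:tail}
\mathbb{P}\big(D_r>\tau r^{\alpha+1}\big)\leq25^d\exp\Big(-\frac{n\tau^2r^{\alpha+2}}{4K}\Big).
\end{equation}
On $[-r\|X_i\|,r\|X_i\|]$, the function $\psi$ has Lipschitz constant $w_i=\tanh^2(r\|X_i\|)$. For $\lambda>0$, we apply (F1) and (F3), then (F4) conditionally on the data, and then (F1) again:
\begin{align*}
\E e^{\lambda nD_r}&\leq\sum_{v\in U}\E\exp\Big(4\lambda\sup_{\|u\|\leq r}\Big|\sum_i\xi_i(v^\top X_i)\psi(X_i^\top u)\Big|\Big)\\
&\leq\sum_{v\in U}\E\exp\Big(8\lambda r\Big\|\sum_i\xi_iw_i(v^\top X_i)X_i\Big\|\Big)\leq\sum_{v,v'\in U}\big(\E\cosh(16\lambda rW)\big)^n.
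\end{align*}
Here $W=\tanh^2(r\|X\|)(v^\top X)(v'^\top X)$. We always have $|W|\leq\max\{(v^\top X)^2,(v'^\top X)^2\}$, and for $d=1$ we also have $|W|\leq r^2X^4$. Thus $\E[W^2e^{|W|/4}]\leq Cr^{\alpha-2}$ in every dimension. From $\cosh y\leq1+y^2e^{|y|}$ we obtain
\[
\E e^{\lambda nD_r}\leq25^d\exp(Kn\lambda^2r^\alpha)\qquad\text{whenever }\lambda r\leq1/64.
\]
We may take $K\geq2^{11}$. Then $\lambda=\tau r/(2K)$ is admissible, and Markov's inequality gives~\eqref{eq:tail}.

\head{The good event:} Let $\tau\in(0,1]$ be a small universal constant, chosen below, and put $A=24K/\tau^2$. The constants $C$ in the rest of this proof do not depend on $\tau$. For $j\geq1$ we have $n(2^jr_n)^{\alpha+2}=(2^jA)^{\alpha+2}(d+L)\geq jA(d+L)$. By~\eqref{eq:tail}, the bounds
\begin{equation}\label{eq:dyadic}
D_{2^jr_n}\leq\tau(2^jr_n)^{\alpha+1}\qquad\text{for all integers }j\geq1\text{ with }2^jr_n\leq8
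\end{equation}
fail with probability at most $25^d\sum_{j\geq1}e^{-6j(d+L)}\leq\delta/3$.

Next, apply (F2) with $x=\log(6/\delta)$, once to the data and once to their $nd$ coordinates viewed as a univariate sample. Since $\varepsilon\leq1$, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:cov}
\|\Sig-I_d\|\leq C\varepsilon,\qquad|a-1|\leq C\sqrt{\frac{1+L}{nd}}\leq C\varepsilon.
\end{equation}

\head{Bound for the gradient:} Assume~\eqref{eq:dyadic} and~\eqref{eq:cov}. Let $r=\|\theta\|\leq\bar\rho$ and $R=\max\{r,r_n\}\leq1$. By~\eqref{eq:radius}, $\varepsilon\leq\tau R^{\alpha/2+1}$. For small $\tau$ we therefore have $|a-1|\leq1/4$. As $r^2/d\leq1/2$, this gives $s\geq1/4$, $\|J\|\leq C$ and $\|u\|\leq4R$. We now bound the three errors in~\eqref{eq:gradient}.
\begin{itemize}
\item Since $0\leq q(b)\leq b^2$ and $|q'(b)|\leq2b$ for $b\geq0$, we have $|\partial_aH|\leq Cr^2$ on $3/4\leq a\leq5/4$. Hence $\|(H(a,r)-h(r))\theta\|\leq C\varepsilon R^3\leq C\varepsilon R^{\alpha/2}$.
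\item The vector $(aI_d-\Sig)u$ is zero if $d=1$. If $d\geq2$, its norm is at most $C\varepsilon R=C\varepsilon R^{\alpha/2}$.
\item Choosing $j$ with $4R\leq2^jr_n<8R$ in~\eqref{eq:dyadic} gives $\|\Delta(u)\|\leq\tau(8R)^{\alpha+1}$.
\end{itemize}
Altogether, $\|\nabla f_n(\theta)-h(r)\theta\|\leq C\tau R^{\alpha+1}$. It remains to choose $\tau$ with $C\tau\leq1/12$.\qed

\subsection{Completing the Proofs}
\label{app:finish}
\head{Proof of Theorem~\ref{thm:sharp}:} Since $1/2\leq\kappa\leq1$, Lemma~\ref{lem:homogeneous} gives a universal $\rho\leq1/2$ for which~\eqref{eq:hom} holds with $m=2\kappa/3$ and $M=4\kappa/3$. The sample size condition gives $r_n\leq1$. We work on the event of Lemma~\ref{lem:stability}, where~\eqref{eq:stab} holds because $m\geq1/6$.

The assumptions on $\eta$ and $\beta$ imply those of Proposition~\ref{prop:descent}, and $\beta^t\leq\eta\varepsilon^2\leq M\eta r_n^\alpha$. If $\|\theta_n^0\|>r_n$, the proposition gives $k\in\{1,\ldots,t\}$ with $\|\theta_n^k\|\leq r_n$. Otherwise we take $k=1$: from $0\leq\eta h(\|\theta_n^0\|)\leq1$ and Lemma~\ref{lem:stability},
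\[
\|\theta_n^1\|\leq\|\theta_n^0\|+\eta r_n^{\alpha+1}\leq(1+\eta)r_n.
\]
In both cases, the scale bound follows from $|(\sigma_n^k)^2-1|\leq\|\theta_n^k\|^2/d+|a-1|$.\qed

\head{Proof of Theorem~\ref{thm:main}:} The conditions~\eqref{eq:tuning} give
\[
\frac2\alpha(1-\beta)\leq1-\beta^{2/\alpha}\leq\frac{\eta C_1\|\theta_n^0\|^\alpha}{(\alpha+1)(\alpha+2)}\leq\frac{1}{(\alpha+2)^23^\alpha}.
\]
Since $C_1\geq1$ and $\|\theta_n^0\|\leq1$, it follows that
\begin{equation}\label{eq:consequences}
\eta\|\theta_n^0\|^\alpha\leq\frac{\alpha+1}{(\alpha+2)3^\alpha},\qquad\beta\geq\frac{143}{144},\qquad\eta\geq\frac{1-\beta}{C_1}.
\end{equation}
Put $\gamma=1+1/L$, which is at most $3$ for $\delta\leq1/2$. Then $d+L\leq\gamma dL$, so the choice $c=\gamma A^8$ ensures $n\geq A^8(d+L)$. Moreover, $N:=n/(dL)$ satisfies $N\geq e$ and $\varepsilon^{-2}\leq(1+L)N$. Hence $t\geq c'\log N$ implies $t\geq1$ and $\beta^t\leq\eta\varepsilon^2$, where
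\begin{equation}\label{eq:cprime}
c'=\frac{1+\log\big(C_1(1+L)/(1-\beta)\big)}{\log(1/\beta)}.
\end{equation}
Theorem~\ref{thm:sharp} therefore applies.

For $d=1$, the two bounds in~\eqref{eq:sharp} are at most $CB((1+L)/n)^{1/8}$ and $CB^2((1+L)/n)^{1/4}$. Since $1\leq1+L\leq\log(5n/\delta)$, part (a) follows. For $d\geq2$, the location bound in~\eqref{eq:sharp} is the one in part (b). Using $d+L\leq\gamma dL$ twice, the scale bound is at most
\[
CB^2\sqrt{\frac{\gamma L}{nd}}\leq\frac{CB^2\gamma L}{\sqrt{n(d+L)}}.
\]
As $B\leq1+\eta$, this proves part (b).\qed

\section{Discussion: Explicit Initialization Radii}
\label{app:radius}
The proof above needs a small $\rho$ only to deduce~\eqref{eq:hom} from Lemma~\ref{lem:homogeneous}. The next lemma replaces that expansion by an exact formula and gives explicit bounds.

\begin{lemma}\label{lem:explicit}
Let $M=21$ if $d=1$ and $M=12$ if $d\geq2$. Then $Mr^\alpha/72\leq h(r)\leq Mr^\alpha$ for $0\leq r\leq\bar\rho$.
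\end{lemma}

With this $M$ and $m=M/72\geq1/6$, the bounds~\eqref{eq:consequences} give $M\eta\|\theta_n^0\|^\alpha\leq1$ and $\beta\geq1-m/(2M)$. Proposition~\ref{prop:descent} thus applies on the ball of radius $\bar\rho$, and the rest of Appendix~\ref{app:finish} is unchanged. Hence Theorem~\ref{thm:main} holds for $|\theta_n^0|\leq1/2$ when $d=1$, and for $\|\theta_n^0\|\leq1$ when $d\geq2$.

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
In this proof, $s=1-r^2/d$, $b=r/s$ and $p=q(b)-r^2/d$, so that $h(r)=(2-s)s^{-3}p$. Let
\[
\nu=\E[Z\tanh(bZ)]\geq0,\qquad V=q(b)-\nu^2=\min_{y\in\R}\E\big(\tanh(bZ)-yZ\big)^2.
\]
Integration by parts gives $\nu=b(1-q(b))=r-bp$. Hence $r^2-\nu^2=bp(r+\nu)$, and the relation $p=V+\nu^2-r^2/d$ becomes
\[
p\big(1+b(r+\nu)\big)=(1-1/d)r^2+V.
\]
Thus $p\geq0$, $\nu\leq r$, and
\begin{equation}\label{eq:exact}
h(r)=\frac{2-s}{s^2}\cdot\frac{(1-1/d)r^2+V}{s+r^2+r\nu}.
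\end{equation}

\head{Univariate setting:} For $r\leq1/2$, equation~\eqref{eq:exact} gives $V\leq h(r)\leq\frac{20}9V$. Taking $y=1$ and using $|\psi(x)|\leq|x|^3/3$, we get $V\leq\frac53b^6\leq\frac53(4r/3)^6$. Therefore $h(r)\leq21r^6$.

For the lower bound, note that $Z^3-3Z$ is orthogonal to $Z$ and has second moment $6$. We use the Cauchy--Schwarz inequality, integrate by parts twice, and apply $x\sinh x\geq x^2$ and $\cosh x\leq e^{x^2/2}$:
\[
\sqrt{6V}\geq\big|\E[(Z^3-3Z)\tanh(bZ)]\big|=2b^2\,\E\frac{Z\sinh(bZ)}{\cosh^3(bZ)}\geq2b^3\,\E\big[Z^2e^{-3b^2Z^2/2}\big]=\frac{2b^3}{(1+3b^2)^{3/2}}.
\]
Hence $h(r)\geq V\geq\frac23r^6(1+r^2+r^4)^{-3}\geq\frac23(16/21)^3r^6\geq\frac{21}{72}r^6$.

\head{Multivariate setting:} For $r\leq1$ we have $s\in[1/2,1]$. Taking $y=b/2$ and using $|\tanh x-x/2|\leq|x|/2$, we get $V\leq b^2/4\leq r^2$. The first factor in~\eqref{eq:exact} lies in $[1,6]$. The second has numerator in $[r^2/2,2r^2]$ and denominator in $[1,3]$. Hence $r^2/6\leq h(r)\leq12r^2$.
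\end{proof}

\end{document}
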